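\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}
\title{Presence and Persistence Exponents of\\ Instability in Networked Linear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how rare and how short-lived instability can be made when a linear plant is controlled over a noisy channel. The age of system instability (AoSI) is the time since the state was last in a ball of radius $M$. We ask for which pairs $(\eta,E)$ the probability that AoSI is at least $n$ can be kept below $M^{-\eta}e^{-En}$, for every large $M$ and all $n$ beyond a constant. The plant is controllable and has no stable modes. Its disturbances are i.i.d., with a bounded density and light or power-law tails. The channel is any finite memoryless channel, used with output feedback and shared randomness. Suppose that the capacity under the energy budget exceeds the plant entropy $H$. We prove that, apart from one exceptional value of $H$, the closure of the achievable set is a rectangle with explicit sides. Thus the two exponents do not compete, and neither depends on the budget. For light tails, the optimal persistence exponent $E$ is the sphere-packing exponent at rate $H$. For a scalar plant with Cauchy disturbances, it is the random-coding exponent. Both sides of the rectangle are approached by a multi-threshold policy whose controller tests a bounded list of state estimates.
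\end{abstract}

\section{Introduction}
A controller that observes an unstable plant through a noisy channel will, in general, lose track of it from time to time. The designer must then limit how often this happens and how long it lasts. Kriouile, Assaad and Soleymani~\cite{kriouile} call these two aspects the presence and the persistence of instability, and measure them jointly by the age of system instability (AoSI). They represent the plant by a two-state Markov chain and prove that a multi-threshold policy best balances AoSI against transmission energy.

In that model, the probability that a message of a given quality stabilizes the plant is a fixed parameter. For an actual plant, this probability depends on the code and on how much uncertainty has built up. We therefore return to the underlying problem, with a multidimensional linear plant, a general channel, and all causal coding and control policies. Calling the state unstable when its norm exceeds $M$, we seek the best bounds of the form
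\[
\Pr(\mathrm{AoSI}\ge n)\le M^{-\eta}e^{-En},\qquad n\ge n_0,
\]
where $M$ is large and $n_0$ does not depend on $M$. We work under the assumptions of Section~\ref{sec:model}, with an energy budget whose capacity exceeds the plant entropy $H$. Apart from one exceptional value of $H$, the answer is as follows.
\begin{enumerate}
\item \textbf{Persistence}: For light-tailed disturbances, the supremum of $E$ is the sphere-packing exponent $\Esp(H)$. This holds for asymmetric channels and below the critical rate as well. In dimension $d$, a power-law tail of index $\beta$ restricts Gallager's parameter in this exponent to $\rho\le\beta/d$.
\item \textbf{Presence}: The supremum of $\eta$ is given by a single-letter formula that involves the partial sums of the growth rates of the plant.
\end{enumerate}
One policy approaches both values at once. A larger energy budget improves neither of them.

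The main difficulty is that the controller cannot tell whether its estimate is correct. AoSI is reset by a single correct attempt, so the controller may try several estimates in turn. However, wrong estimates keep branching as the plant evolves, and their descendants can crowd out the right one. We prevent this by capping the weight of every estimate, which keeps the list bounded forever.

The result has limits. The policy is designed for a given $M$, and we make no claim about its complexity. For $n<n_0$ we prove polynomial decay in $M$, but we do not find the best exponent.

\subsection{Related Work}
AoSI is related to the age of incorrect information~\cite{maatouk}. Data-rate theorems identify $H$ as the threshold for stabilization over noiseless links~\cite{tatikonda,nair}, and \cite{kostina} treats fixed alphabets under moment assumptions on the disturbance. Over noisy channels, Shannon capacity is the threshold for almost sure stabilization of undisturbed plants~\cite{matveev} and for asymptotic mean stationarity~\cite{yuksel}. The bit rate needed to return to a set within a deadline is studied in~\cite{sibai} for noiseless links. Moment stability is characterized by anytime capacity~\cite{sahaimitter}.

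The closest works are by Sahai. In~\cite{sahai08} he derives the uncertainty-focusing bound on fixed-delay reliability, and attains its parametric form for erasure channels and for channels with a low-rate error-free forward path. For erasure channels, he also relates delays to the length and the renewal times of a queue. In~\cite{sahai06} the controller tries tentative controls, and the sensor confirms the right one over a noiseless side channel. For a scalar plant with light tails, our presence exponent is the parameter of the focusing bound. Our policy has no error-free forward path. To our knowledge, the optimal tail of the duration of instability over a general noisy channel has not been determined before, either alone or jointly with presence.

We borrow list decoding~\cite{elias}, Gallager's metric~\cite{gallager}, incremental redundancy as used in~\cite{sahai08}, and the Lyapunov analysis of queue overflow~\cite{lin}. Our converse adapts Augustin's sub-block method for feedback codes, as completed by Nakibo\u{g}lu~\cite{nakiboglu}. For fixed-length feedback codes, the reliability function was recently characterized in~\cite{zong}. That characterization involves a game, whereas the exponents here are single-letter.

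\subsection{Paper Outline}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} gives the main theorem, the policy, and the matching lower bounds. Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Networked System Description}
The plant has state $x(t)\in\mathbb{R}^d$ and evolves as
\begin{equation}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0 .
\end{equation}
The pair $(A,B)$ is controllable, and $u(t)$ is unconstrained. The eigenvalues of $A$ have moduli $e^{h_1}\ge\dots\ge e^{h_d}\ge1$, and the entropy $H=\ln|\det A|$ is positive. We put $H_\kappa=h_1+\dots+h_\kappa$ for integer $\kappa$, and interpolate linearly to real $\kappa\in[1,d]$.

The disturbances are i.i.d.\ with a bounded density $f$ and a \emph{tail index} $\beta\in(0,\infty]$. This means that $\Ex\|w\|^b<\infty$ for $0<b<\beta$ and, if $\beta<\infty$, that $f(w)\ge\|w\|^{-d-\beta-o(1)}$ as $\|w\|\to\infty$. Bounded and Gaussian disturbances have $\beta=\infty$, which we call light tails. Cauchy disturbances have $\beta=1$.

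At time $t$, the sensor takes an action $\delta(t)$ in a finite set $\cA$ and spends energy $\lambda(\delta(t))\ge0$. The controller receives $y(t)$ in a finite set $\cY$ through a memoryless channel $W(y|a)$. For example, $\cA$ may consist of an idle symbol, short packets and long packets, sent over an erasure link.

A \emph{policy} chooses $\delta(t)$ from $x(0),\dots,x(t)$ and $y(0),\dots,y(t-1)$, and chooses $u(t)$ from $y(0),\dots,y(t)$. Both choices may use a shared random seed. The seed, the disturbances and the channel noise are independent. Given a budget $\Gamma>\min_a\lambda(a)$, a policy is \emph{admissible} if
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Ex\lambda(\delta(t))\le\Gamma .
\]
Let $C(\Gamma)$ be the largest mutual information across $W$, in nats, over input laws of mean energy at most $\Gamma$.

\subsection{Semantic Metric Evolution}
For $M\ge1$, AoSI is defined by
\begin{equation}
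s(t)=\begin{cases}0&\text{if }\|x(t)\|\le M,\\ s(t-1)+1&\text{otherwise.}\end{cases}
\end{equation}
Thus $s(t)\ge n$ means that the last $n$ states were all unstable. The long-run tail of AoSI is
\begin{equation}
p_M(n)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\Pr\big(s(t)\ge n\big).
\end{equation}

\subsection{Problem Statement}
A pair $(\eta,E)\in[0,\infty)^2$ is \emph{achievable} if there is an $n_0$ such that, for every sufficiently large $M$, some admissible policy satisfies
\begin{equation}\label{eq:goal}
p_M(n)\le M^{-\eta}e^{-En}\qquad\text{for all }n\ge n_0 .
\end{equation}
The presence exponent $\eta$ measures how rarely an instability of at least $n_0$ steps is under way. The persistence exponent $E$ measures how quickly longer instabilities become unlikely. We want to determine the achievable pairs.

\section{Main Result}\label{sec:main}
\subsection{Region of Achievable Exponents}
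For $\rho>0$ we always write $\alpha=1/(1+\rho)$. For an input law $P$, define
\begin{equation}
I_\rho(P)=-\frac1\rho\ln\sum_y\Big(\sum_aP(a)W(y|a)^{\alpha}\Big)^{1+\rho},
\end{equation}
and let $C_\rho=\max_PI_\rho(P)$, with no energy constraint. Then $\rho C_\rho$ is Gallager's function $E_0(\rho)$. We use two classical facts \cite[Thms.~5.6.3 and 5.6.5]{gallager}. First, $I_\rho(P)$ is nonincreasing in $\rho$ and tends to the mutual information as $\rho\downarrow0$. Second, there is an output law $Q_\rho$ with
\begin{equation}\label{eq:center}
\sum_yW(y|a)^\alpha Q_\rho(y)^{1-\alpha}\ge e^{-(1-\alpha)C_\rho}\quad\text{for all }a
\end{equation}
(see also \cite[Lemma~2]{nakiboglu}). The function $C_\rho$ is continuous and nonincreasing. Let $C_\infty$ be its limit as $\rho\to\infty$, and put
\begin{align*}
\varrho(R)&=\sup\{\rho>0:C_\rho>R\},\\
\Esp(R)&=\sup_{\rho>0}\rho\,(C_\rho-R).
\end{align*}
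The two optimal exponents, which may be infinite, are
\begin{align}
\eta^*&=\min\Big\{\beta,\ \inf_{\kappa\in[1,d]}\kappa\,\varrho(H_\kappa)\Big\},\label{eq:eta}\\
E^*&=\sup_{0<\rho<\beta/d}\rho\,(C_\rho-H).\label{eq:E}
\end{align}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that $C(\Gamma)>H$, so that $\eta^*,E^*>0$.
\begin{enumerate}
\item[(i)] Every pair with $0\le\eta<\eta^*$ and $0\le E<E^*$ is achievable. The policies can be chosen so that, at every time $t$, $\Pr(s(t)\ge n)$ obeys the bound in \eqref{eq:goal} and $\Pr(s(t)\ge1)\le M^{-\zeta}$, where $\zeta>0$ does not depend on $M$.
\item[(ii)] If $H\ne C_\infty$, every achievable pair has $\eta\le\eta^*$ and $E\le E^*$. This remains true without the energy constraint.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

If some output can be produced by every input, then $C_\infty=0$ and the condition in (ii) is automatic. For $\beta=\infty$ we have $E^*=\Esp(H)$. For $\beta=d$, $E^*$ is Gallager's random-coding exponent. By (i), the mean AoSI can be made polynomially small in $M$ even if the disturbance has no mean.

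For scalar plants with light tails, a policy tuned to a single duration $n$ does no better on the exponential scale.

\begin{corollary}\label{cor:scalar}
Let $d=1$, $\beta=\infty$ and $C_\infty<H<C(\Gamma)$. Let $p_M^*(n)$ be the infimum of $p_M(n)$ over admissible policies. As $M$ and $n$ both tend to infinity, at any relative speed,
\[
-\ln p^*_M(n)=(1+o(1))\big(\varrho(H)\ln M+\Esp(H)\,n\big).
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:thm}.
\end{IEEEproof}

The capacity condition cannot be dropped. The following is the usual capacity converse (cf.~\cite{matveev,yuksel}), expressed for AoSI.

\begin{proposition}\label{prop:cap}
If $C(\Gamma)<H$, every admissible policy has $p_M(n)\ge1-C(\Gamma)/H$ for all $M$ and $n$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cap}.
\end{IEEEproof}

\subsection{Construction of a Multi-Threshold Policy}
Assume $C(\Gamma)>H$, and fix $0\le\eta<\eta^*$ and $0\le E<E^*$.

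\subsubsection{Parameters}
Choose $\theta\in(\eta,\eta^*)$ and $\rho_2\in(0,\beta/d)$ with $\rho_2(C_{\rho_2}-H)>E$. By continuity of $C(\cdot)$, we can also choose $\rho_0>0$ and a law $P_0$ of mean energy less than $\Gamma$ with $I_{\rho_0}(P_0)>H$. For $\nu\in[1/d,1]$ we define three modes, each specified by a pair $(\rho,P)$:
\begin{itemize}
\item \emph{Economy}: $\rho=\rho_0$ and $P=P_0$.
\item \emph{Presence}: $\rho=\theta\nu$, and $P$ maximizes $I_\rho$.
\item \emph{Persistence}: $\rho=\rho_2$, and $P$ maximizes $I_\rho$.
\end{itemize}
In each mode, $I_\rho(P)-H_{1/\nu}$ is positive and continuous in $\nu$. In the presence mode, positivity follows from $\theta\nu<\varrho(H_{1/\nu})$. We can therefore fix $\eps\in(0,1)$ such that, for all modes and all $\nu$,
\begin{gather}
\nu\big((1-\eps)I_\rho(P)-H_{1/\nu}\big)\ge4\eps,\label{eq:e1}\\
\rho_2\big((1-\eps)C_{\rho_2}-H-(d+1)\eps\big)>E,\label{eq:e2}\\
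\theta-\eps\rho_2>\eta,\label{eq:e3}\\
\bar\beta:=\max\{(1+\eps)\theta,(d+\eps)\rho_2\}<\beta.\label{eq:e4}
\end{gather}

Split $\mathbb{R}^d$ into invariant subspaces $g=1,2,\dots$, one for each eigenvalue modulus, in decreasing order. Let $d_g$ be the dimension of subspace $g$, and let $b_g$ be its log-modulus plus $\eps$. Choose a norm on it in which $A$ has norm at most $e^{b_g-\eps/2}$. We write $|v|_g$ for the norm of the $g$th component of $v$, and $|v|=\max_g|v|_g$. Set
\begin{align*}
\bar r&=\ln|\cA|, & K&=(1+\bar r)/\eps,\\
\gamma&=\eps\min\{1,b_1\}/2, & L&=\lceil(1+\ln|\cY|)/\gamma\rceil,\\
S&=3(K+b_1+1)^2/\eps, & N_0&=3K+1+S\ln d,\\
D_0&=b_1+K+2, & N_1&=N_0+D_0+1 .
\end{align*}
Time is divided into blocks of length $\ell$, a multiple of $d$, with block $k$ starting at time $k\ell$. In Appendix~\ref{app:thm} we fix a second threshold $N_2>N_1$ and then take $\ell$ of order $\ln M$.

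\subsubsection{Hypotheses}
The sensor and the controller keep the same countable collection of hypotheses. At the start of block $k$, a hypothesis has a center $\hat x$, \emph{backlogs} $q_g\ge0$, and a \emph{debt} $z>0$. It asserts that $x(k\ell)$ lies in the box
\[
\{x:|x-\hat x|_g\le e^{\ell q_g}\text{ for all }g\},
\]
and its \emph{weight} is $e^{-\ell z}$. Every center follows $\hat x(t+1)=A\hat x(t)+Bu(t)$. Initially there is one hypothesis, with $\hat x=0$, $q=0$ and $z=K+1$. The sensor keeps one hypothesis marked as \emph{true}, starting with this one.

For each hypothesis define
\begin{gather*}
X=\max_gq_g,\quad V=S\ln\sum_gd_ge^{q_g/S},\quad\nu=e^{(X-V)/S},\\
\varphi(\nu,z)=(1-\eps)\nu\min\{z,K+1\}+(z-K-1)^+,
\end{gather*}
and the potential $\Phi=V+\varphi(\nu,z)$. Note that $\nu\in[1/d,1]$. The hypothesis uses the economy mode if $\Phi\le N_1$, the presence mode if $N_1<\Phi\le N_2$, and the persistence mode if $\Phi>N_2$. As in~\cite{kriouile} there are two thresholds, but here they apply to the potential instead of AoSI.

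Suppose that a hypothesis in mode $(\rho,P)$ has codeword $(a_1,\dots,a_\ell)$. Its \emph{credit} $r$ for the outputs $(y_1,\dots,y_\ell)$ is $\ell^{-1}\ln\Lambda$, clipped to $[0,\bar r]$, where
\[
\Lambda=\prod_{i=1}^{\ell}\frac{W(y_i|a_i)^\alpha}{\sum_aP(a)W(y_i|a)^\alpha},\qquad \frac00:=0 .
\]

\subsubsection{Operations in block $k$}
\begin{itemize}
\item \emph{Encoding}: Each hypothesis draws an independent codeword with i.i.d.\ letters from its law $P$. The whole draw is conditioned on the event that
\begin{equation}\label{eq:good}
\sum_{\text{hypotheses}}\min\{1,e^{-\ell(z+\gamma-r)}\}\le L
\end{equation}
for every output string in $\cY^\ell$. The sensor sends the codeword of the true hypothesis.
\item \emph{Confirmation}: At the end of the block, each debt becomes $z+\gamma-r$. If this is at most zero, the hypothesis is \emph{confirmed} and is replaced by children of debt $K+1$. In the children, one largest backlog $q_g$ is lowered to $(q_g-K/d_g)^+$. Their boxes, which still refer to time $k\ell$, cover the parent's box. By the volumetric covering bound, $3^de^{\ell K}\le e^{\ell(K+1)}$ children suffice for large $\ell$. If the parent was true, the mark passes to a child whose box contains $x(k\ell)$.
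\item \emph{Propagation}: Each hypothesis is replaced by one copy for each $\xi\in\{j\ell^{-1}\ln2:j=0,1,\dots\}$. The copy has backlogs $q_g+b_g+\xi$ and debt $z+\gamma(1+\xi)$. The mark passes to the copy with the smallest $\xi$, denoted $\xi_k$, such that $|w(t)|\le(\eps/2)e^{\ell\xi}$ throughout the block.
\end{itemize}
The sensor can compute $\xi_k$ because it knows the states and the controls. The error $x-\hat x$ of any center obeys the uncontrolled dynamics. During block $k$, a bound $R\ge e^{\ell\xi_k}$ on its $g$th norm therefore grows in one step to at most
\begin{equation}\label{eq:grow}
e^{b_g-\eps/2}R+(\eps/2)R\le e^{b_g}R .
\end{equation}
Hence the true box always contains the state.

\subsubsection{Control}
Let $N_3=\lceil(N_2+2K)/b_1\rceil$. The \emph{list} in block $k$ consists of the centers of the hypotheses confirmed in blocks $k-N_3,\dots,k-1$. The initial center counts as confirmed in block $-1$. The block is divided into slots of $d$ steps, and the controller goes through the list cyclically, one center per slot. In each slot it applies inputs, linear in that center, that drive the center to zero by the end of the slot. If the list is empty, it applies zero.

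Let $\cF_k$ be the history up to time $k\ell$, before the codewords of block $k$ are drawn. Let $X_k$, $\Phi_k$ and $r_k$ refer to the true hypothesis in block $k$. The first lemma bounds the list, and the second bounds the true backlog.

\begin{lemma}\label{lem:list}
For all large $\ell$, the event \eqref{eq:good} has probability at least $1-(2e)^Le^{-\ell}\ge1/2$ before conditioning, and the following hold in every block.
\begin{enumerate}
\item[(a)] At most $L$ hypotheses are confirmed.
\item[(b)] The probability that a hypothesis other than the true one is confirmed is at most $4Le^{-\gamma\ell}$.
\item[(c)] If the true hypothesis is in mode $(\rho,P)$ and $0<\rho'\le\rho$, then $\Ex[e^{-\ell\rho'r_k}|\cF_k]\le4e^{-\ell\rho'I_\rho(P)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:list}.
\end{IEEEproof}

\begin{lemma}\label{lem:queue}
There are $\tau_0,c_1>0$, independent of $N_2$ and $\ell$, such that for all large $\ell$ and all integers $k\ge m\ge0$,
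\begin{gather}
\Pr(\Phi_k>N_1)\le e^{-\ell\tau_0/2},\label{eq:qa}\\
\Pr\Big(\min_{k-m\le i\le k}X_i>N_2\Big)\le e^{-\ell[(\theta-\eps\rho_2)N_2-c_1+Em]}.\label{eq:qb}
\end{gather}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:queue}.
\end{IEEEproof}

\emph{Remark}: For bounded disturbances the feedback link is unnecessary, because the controller can signal through the plant as in~\cite{sahaimitter}. Identify $\cY$ with $\{0,\dots,|\cY|-1\}$. Choose an input $u_0$, a linear functional $\chi$ with $\chi(Bu_0)=1$, and $\sigma>2\sup|\chi(w)|$. The controller adds to $u(t)$ a bounded multiple of $u_0$ that makes $\chi(Bu(t))\equiv\sigma y(t)$ modulo $\sigma|\cY|$. The sensor then reads $y(t)$ from $\chi(x(t+1)-Ax(t))$. Both sides treat the added term as part of the disturbance. The disturbance stays bounded, so it satisfies \eqref{eq:mom}, the only property of it used in the proof of Theorem~\ref{thm:main}(i).

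\subsection{Lower Bounds for Arbitrary Policies}
Instability can be caused by the channel or by large disturbances, and we give one bound for each cause. Both hold uniformly over all policies, admissible or not.

\begin{lemma}\label{lem:channel}
Let $\kappa\in[1,d]$ and $\bar\rho>0$ satisfy $C_{\bar\rho}<H_\kappa$. As $\ln M+n\to\infty$,
\[
-\ln p_M(n)\le\kappa\bar\rho\ln M+\Esp(H_\kappa)\,n+o(\ln M+n).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $\beta<\infty$.
\begin{enumerate}
\item[(a)] For fixed $n$ and $M\to\infty$, $p_M(n)\ge M^{-\beta-o(1)}$.
\item[(b)] For fixed $M$ and $n\to\infty$, $p_M(n)\ge e^{-(E^*+o(1))n}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:conv} for both lemmas.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Consider a binary symmetric channel with crossover probability $0.1$, where input $0$ is free and input $1$ costs one unit of energy. Let $|\det A|=1.1$. Then $C(\Gamma)>H$ once $\Gamma$ exceeds about $0.061$. Table~\ref{tab} evaluates \eqref{eq:eta} and \eqref{eq:E}. Its entries are the same for every budget above this level.

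\begin{table}[h]
\caption{Optimal exponents for $H=\ln1.1$}\label{tab}
\centering
\begin{tabular}{llcc}
\toprule
Eigenvalue moduli&Disturbance&$\eta^*$&$E^*$\\
\midrule
$1.1$&Gaussian&$4.14$&$0.134$\\
$\sqrt{1.1},\ \sqrt{1.1}$&Gaussian&$8.27$&$0.134$\\
$1.1$&Cauchy&$1$&$0.128$\\
$\sqrt{1.1},\ \sqrt{1.1}$&Isotropic Cauchy&$1$&$0.092$\\
\bottomrule
\end{tabular}
\end{table}

With Gaussian disturbances, spreading the entropy over two modes doubles the presence exponent and leaves the persistence exponent unchanged. With Cauchy disturbances the second mode is harmful, because a single large disturbance must then be described in two coordinates.

\section{Conclusion}\label{sec:con}
We determined the presence and persistence exponents of controllable linear plants without stable modes over finite memoryless channels with feedback, for $C(\Gamma)>H$ and $H\ne C_\infty$. The two optima are compatible, and a multi-threshold policy approaches them while rarely leaving its economy mode. For light tails, the persistence exponent is the sphere-packing exponent at the plant entropy. The exact exponents for a fixed radius $M$, for $n_0=1$, and under actuator constraints are not settled here.

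\appendices
\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
We show by induction that the total weight is at most $L$ at the start of every block. This holds initially.

Fix an output string and draw the codewords without conditioning. Each hypothesis has $\Ex\Lambda\le1$ and $e^{\ell r}\le1+\Lambda$. The terms in \eqref{eq:good} are thus independent, lie in $[0,1]$, and have total mean at most $2Le^{-\gamma\ell}$. By the Chernoff bound, their sum exceeds $L$ with probability at most $(2e^{1-\gamma\ell})^L$. A union bound over $\cY^\ell$ and the choice of $L$ bound the failure probability by $(2e)^Le^{-\ell}$. For large $\ell$, conditioning therefore at most doubles the mean of any nonnegative variable.

A confirmed hypothesis contributes $1$ to \eqref{eq:good}, which proves (a). Its children have total weight at most $1$, so the total weight after confirmation is at most $L$. Propagation multiplies it by $e^{-\gamma\ell}\sum_{j\ge0}2^{-\gamma j}$, which is at most $1$ for large $\ell$. This completes the induction.

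Without conditioning, the codewords of the other hypotheses are independent of the actual outputs. Their terms in \eqref{eq:good} have total mean at most $2Le^{-\gamma\ell}$, and Markov's inequality gives (b).

For the true hypothesis, $1-\alpha\rho=\alpha$ gives $\Ex\Lambda^{-\rho}=e^{-\ell\rho I_\rho(P)}$ without conditioning. Moreover, $e^{-\ell\rho r}\le\Lambda^{-\rho}+e^{-\ell\rho\bar r}$ and $I_\rho(P)\le\bar r$. This proves (c) for $\rho'=\rho$. Jensen's inequality extends it to $\rho'<\rho$.

\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}
All quantities refer to the true hypothesis. We drop the index $k$ and use primes for the values one block later. The disturbances in block $k$ are independent of $\cF_k$ and $r$. Also, $e^{\ell\xi}\le\max\{1,4\eps^{-1}\max_t|w(t)|\}$, where $t$ ranges over the block. By \eqref{eq:e4}, there is a constant $c_0\ge1$ with
\begin{equation}\label{eq:mom}
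\Ex[e^{\ell\bar\beta\xi}\,|\,\cF_k,r]\le c_0\ell .
\end{equation}

\emph{Step 1: Crude bounds.} Apart from the reset to $K+1$ at a confirmation, a block increases the debt by at most
\begin{equation}\label{eq:debt}
\gamma(2+\xi)\le\eps\min\{1+\xi,\,b_1+\xi\}.
\end{equation}
Propagation adds $b_1+\xi$ to $q_1$, which is lowered only at a confirmation and never below zero. By induction,
\begin{equation}\label{eq:z}
z\le K+1+\eps q_1\le K+1+\eps X .
\end{equation}
It follows that $X\le\Phi\le2X+S\ln d+K+1$. In particular, $\Phi>N_0$ implies $X>K$. Since $V'\le V+b_1+\xi$ and $z'\le\max\{z,K+1\}+\eps(1+\xi)$, we always have
\begin{equation}\label{eq:crude}
\Phi'\le\Phi+D_0+(1+\eps)\xi .
\end{equation}

\emph{Step 2: Drift of the potential.} We claim that $X>K$ implies
\begin{equation}\label{eq:drift}
\Phi'-\Phi\le\nu\big(H_{1/\nu}-(1-\eps)r\big)+(1+\eps)\xi+3\eps .
\end{equation}
First keep $\nu$ fixed. The slope of $\varphi(\nu,\cdot)$ on $\mathbb{R}$ lies in $[(1-\eps)\nu,1]$. By \eqref{eq:debt}, the credit and the two debt increments raise $\varphi$ by at most $\eps(1+\xi)-(1-\eps)\nu r$. A confirmation resets a debt in $(-\bar r,0]$ to $K+1$. By the choice of $K$, this raises $\varphi$ by at most
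\begin{equation}\label{eq:reset}
(1-\eps)\nu(K+1+\bar r)\le\nu K .
\end{equation}

Next consider the backlogs. Adding $\xi$ to all of them adds $\xi$ to $V$ and leaves $\nu$ unchanged. The remaining displacement has maximum norm at most $K+b_1$. The derivatives $\mu_g=\partial V/\partial q_g$ sum to one and satisfy $0\le\mu_g\le d_g\nu$, with equality on the right for a largest backlog. Since $X>K$, a confirmation lowers that backlog by exactly $K/d_g$. Its first-order effect on $V$ is $-\nu K$, which cancels \eqref{eq:reset}.

Spread each $\mu_g$ evenly over the $d_g$ eigenvalues of its subspace. The resulting weights sum to one and are at most $\nu$. Their average of the $h_i$ is largest when they fill the largest $h_i$ first, so
\[
\sum_g\mu_gb_g\le\nu H_{1/\nu}+\eps .
\]

The Hessian form of $V$ is a variance divided by $S$, so the Taylor remainder is at most $(K+b_1)^2/(2S)$. Finally, $X$ and $V$ are $1$-Lipschitz in the maximum norm, so $|\nu'-\nu|\le2(K+b_1)/S$. This changes $\varphi$ by at most $2(K+b_1)(K+1)/S$. The last two errors sum to at most $\eps$, which proves \eqref{eq:drift}.

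Let $\tau_0=\min\{\rho_0,\theta,\rho_2\}$. Take $\tau=\tau_0$ in any mode, or $\tau=\theta$ in the presence mode. In both cases $\tau\nu\le\rho$ and $(1+\eps)\tau\le\bar\beta$. Combine \eqref{eq:drift}, \eqref{eq:mom}, \eqref{eq:e1} and Lemma~\ref{lem:list}(c) with $\rho'=(1-\eps)\tau\nu$. For $\Phi>N_0$ and large $\ell$, we obtain
\begin{equation}\label{eq:half}
\Ex[e^{\ell\tau(\Phi'-\Phi)}|\cF_k]\le4c_0\ell\,e^{-\ell\tau\eps}\le\tfrac12 .
\end{equation}

\emph{Step 3: The first threshold.} By \eqref{eq:crude} and \eqref{eq:half},
\[
\Ex e^{\ell\tau_0\Phi_{k+1}}\le\tfrac12\Ex e^{\ell\tau_0\Phi_k}+c_0\ell\,e^{\ell\tau_0(N_0+D_0)} .
\]
Since $\Phi_0\le N_0$, all these means are at most twice the last term. Markov's inequality gives \eqref{eq:qa}.

\emph{Step 4: The second threshold.} Define
\[
\psi(\Phi)=\theta\min\{\Phi,N_2\}+\tau_0(\Phi-N_2)^+ .
\]
This function is increasing and concave. Hence $\psi(\Phi')-\psi(\Phi)$ is at most $\theta(\Phi'-\Phi)$ in the presence mode and at most $\tau_0(\Phi'-\Phi)$ in the persistence mode. In the economy mode we use $\psi(\Phi')\le\theta\Phi'$ and \eqref{eq:crude}. The argument of Step~3 now gives
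\begin{equation}\label{eq:psi}
\sup_k\Ex e^{\ell\psi(\Phi_k)}\le2c_0\ell\,e^{\ell\theta(N_1+D_0)} .
\end{equation}

\emph{Step 5: Time spent above $N_2$.} Define
\[
\Psi=\sum_gd_g(q_g-N_2+K)^++(1-\eps)z\ \ge0 .
\]
If $X>N_2$, the persistence mode is in use. A confirmation then lowers the sum by exactly $K$ and raises $(1-\eps)z$ by at most $K$. Therefore
\[
\Psi'-\Psi\le H+(d+1)\eps+(d+\eps)\xi-(1-\eps)r .
\]
By \eqref{eq:e2}, \eqref{eq:mom} and Lemma~\ref{lem:list}(c), for $X>N_2$ and large $\ell$,
\begin{equation}\label{eq:stay}
\Ex[e^{\ell\rho_2(\Psi'-\Psi)}|\cF_k]\le\tfrac12e^{-E\ell}.
\end{equation}

Let $\mathcal{U}_j=\{X_{j-1}\le N_2<X_j\}$. On this event, \eqref{eq:z} gives
\[
\Psi_j\le(d+\eps)(X_j-N_2)+\eps N_2+(d+1)K+1 .
\]
We also have $X_j\le X_{j-1}+b_1+\xi_{j-1}$, $\bar\beta\ge\theta$, and $\theta X_{j-1}=\psi(X_{j-1})\le\psi(\Phi_{j-1})$. Thus
\begin{align*}
&\rho_2(d+\eps)(X_j-N_2)\le\bar\beta(X_j-N_2)\\
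&\qquad\le\bar\beta(b_1+\xi_{j-1})+\psi(\Phi_{j-1})-\theta N_2 .
\end{align*}
By \eqref{eq:mom} and \eqref{eq:psi}, for large $\ell$,
\[
\Ex[\mathbf{1}_{\mathcal{U}_j}e^{\ell\rho_2\Psi_j}]\le\tfrac12e^{-\ell[(\theta-\eps\rho_2)N_2-c_1]},
\]
where $c_1$ does not depend on $N_2$ or $\ell$. Now iterate \eqref{eq:stay} and use $\Psi_k\ge0$. The probability that $\mathcal{U}_j$ occurs and $X_j,\dots,X_k>N_2$ is at most the last bound times $(e^{-E\ell}/2)^{k-j}$. Since $X_0=0$, the event in \eqref{eq:qb} requires this for some $1\le j\le k-m$. Summing over $j$ proves \eqref{eq:qb}.

\section{Proofs of Lemmas~\ref{lem:channel} and \ref{lem:noise}}\label{app:conv}
We construct a tilted law under which the controller learns too little to return the state to the ball. We then bound its likelihood ratio to the true law.

\subsection{A Return Requires Information}
Fix a policy and a time $t_0\ge1$, and let $v=w(t_0-1)$. Condition on the seed, the outputs before $t_0$, and all other disturbances. These are independent of $v$. The actions from $t_0$ on are then functions of $v$ and the earlier outputs. Moreover, $x(t_0+j)=A^jv+\bar x_j$, where $\bar x_j$ depends only on the first $j$ outputs from $t_0$ on. Let $\cG_j=\{\|x(t_0+j)\|\le M\}$.

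For fixed outputs, the set of $v$ for which $\cG_j$ holds has volume at most
\begin{equation}\label{eq:vol}
\pi_j=c\,M^\kappa e^{-jH_\kappa}
\end{equation}
with $\kappa=d$ and a constant $c$. If $v$ is confined to a fixed ball, \eqref{eq:vol} holds for every $\kappa\in[1,d]$. Indeed, the set has width at most $2M/\sigma_i$ along the $i$th right singular vector of $A^j$, where $\sigma_i$ is the $i$th singular value. Weyl's inequality $\sigma_1\cdots\sigma_\kappa\ge e^{jH_\kappa}$ gives the bound for integer $\kappa$. Weighted geometric means give it for real $\kappa$.

Now let $v$ have a density bounded by $\bar f$, and let the first $j'\ge j$ outputs have an arbitrary law given $v$. Let $U$ be the log-likelihood ratio of this law to a reference law that does not depend on $v$. Passing to the reference law gives, for every real $u$,
\begin{equation}\label{eq:hit}
\Pr(\cG_j,\ U\le u)\le e^u\bar f\,\pi_j .
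\end{equation}

\subsection{Tilting the Channel}
Divide the time from $t_0$ on into sub-blocks of a fixed length $\ell$, unrelated to the policy. Let $\Delta=|\cY|\ln(\ell+1)$. Let $Q$ be the law on $\cY^\ell$ proportional to the pointwise maximum of all i.i.d.\ laws. Each type class contributes at most $1$ to its normalizer. Hence $Q\ge e^{-\Delta}Q_\rho^{\otimes\ell}$ for every $\rho$.

Let $\Pi$ be the law of the outputs in a sub-block, given the seed, the disturbances and the earlier outputs. Let $\Pi_\rho\propto\Pi^\alpha Q^{1-\alpha}$, with $\Pi_0=\Pi$. Applying \eqref{eq:center} to one output at a time, starting from the last, gives $\sum\Pi^\alpha Q^{1-\alpha}\ge e^{-(1-\alpha)(\ell C_\rho+\Delta)}$. On the support of $\Pi$ we therefore have
\begin{equation}\label{eq:tilt}
\ln\frac{\Pi_\rho}{\Pi}+\rho\ln\frac{\Pi_\rho}{Q}\le\rho(\ell C_\rho+\Delta).
\end{equation}

Given $R$ and $\bar\rho$, the \emph{holding tilt} uses the smallest $\rho\in[0,\bar\rho]$ for which the relative entropy $D(\Pi_\rho\|Q)$ is at most $\ell R+\Delta$. If there is none, it uses $\bar\rho$. With $F=\sup_{0<\rho\le\bar\rho}\rho(C_\rho-R)\ge0$, the holding tilt satisfies
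\begin{equation}\label{eq:hold}
D(\Pi_\rho\|\Pi)+\bar\rho\big(D(\Pi_\rho\|Q)-\ell R-\Delta\big)^+\le\ell F .
\end{equation}
This is trivial if $\rho=0$. If the smallest $\rho$ is positive, then $D(\Pi_\rho\|Q)=\ell R+\Delta$ by continuity, and we average \eqref{eq:tilt} under $\Pi_\rho$. If there is no such $\rho$, we average \eqref{eq:tilt} at $\bar\rho$. That average also shows that the last case cannot occur when $C_{\bar\rho}\le R$.

For $j$ a multiple of $\ell$, let $Z_j$ and $U_j$ be the sums of $\ln(\Pi_\rho/\Pi)$ and of $\ln(\Pi_\rho/Q)$ over the first $j/\ell$ sub-blocks. Only finitely many laws $\Pi$ are possible, so the increments are bounded by a constant. By the maximal Azuma inequality under the tilted law, over $O(T)$ steps both sums stay within $T^{2/3}$ of their accumulated conditional means, with probability tending to one as $T\to\infty$. This is uniform in the policy and in $t_0$.

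\subsection{Proof of Lemma~\ref{lem:channel}}
Let $T=\ln M+n$. Choose $R\in(C_{\bar\rho},H_\kappa)$, and then $\ell$ with $R+\Delta/\ell<H_\kappa$. Condition $v$ on a fixed ball of probability at least $1/2$. Define the information deficit $\Theta_j=jH_\kappa-U_j$.

First tilt with $\rho=\bar\rho$, up to the first time $j_0$ at which $\Theta_{j_0}\ge\kappa\ln M+T^{3/4}$. By \eqref{eq:tilt}, the drift of $\Theta$ per sub-block is at least $\ell(H_\kappa-C_{\bar\rho})-\Delta>0$. So $j_0\le c'T$ with probability tending to one, for a constant $c'$. Summing \eqref{eq:tilt} also gives
\[
Z_{j_0}\le\bar\rho\,\Theta_{j_0}\le\kappa\bar\rho\ln M+O(T^{3/4}).
\]

Next use the holding tilt for $\lceil n/\ell\rceil$ sub-blocks, and then stop tilting. In this phase the drift of $\Theta$ is nonnegative, and that of $Z$ is at most $\ell F$. With probability tending to one, $Z$ grows by at most $nF+O(T^{2/3})$, and
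\begin{equation}\label{eq:deficit}
\Theta_{j'}\ge\kappa\ln M+T^{3/4}-2T^{2/3}
\end{equation}
at every sub-block boundary $j'$ of the phase.

For fixed $j$ put $j'=\ell\lceil j/\ell\rceil$. By \eqref{eq:hit}, the tilted probability that both $\cG_j$ and \eqref{eq:deficit} hold is $O(e^{2T^{2/3}-T^{3/4}})$. We sum this over $j\le c'T+n$. For large $T$, with tilted probability at least $1/2$, we then have $j_0\le c'T$, $s(t_0+j_0+n-1)\ge n$, and a total log-likelihood ratio of at most $\kappa\bar\rho\ln M+nF+O(T^{3/4})$. Under the true law, therefore,
\[
\sum_{j\le c'T}\Pr\big(s(t_0+j+n-1)\ge n\big)\ge M^{-\kappa\bar\rho}e^{-nF-O(T^{3/4})}.
\]
Averaging over $t_0$ gives the same lower bound on $(c'T+1)p_M(n)$. Finally, $F\le\Esp(H_\kappa)+\bar\rho(H_\kappa-R)$, and $R$ can be arbitrarily close to $H_\kappa$.

\subsection{Proof of Lemma~\ref{lem:noise}}
(a) Consider the values of $v$ for which $\cG_j$ holds for some $j<n$ and some output string. By \eqref{eq:vol}, they have volume at most $cn|\cY|^nM^d$. For a large constant $c'$, they fill at most half of the shell $c'M\le\|v\|\le2c'M$. The rest of the shell has probability at least $M^{-\beta-o(1)}$, and there $s(t_0+n-1)\ge n$.

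(b) Fix a small $\eps>0$. Let $R=H-\eps$ and $\bar\rho=\beta/d$, and choose $\ell$ with $\Delta\le\eps\ell$. Then $F\le E^*+\bar\rho\eps$. Since $p_M$ is nonincreasing, we may assume that $\ell$ divides $n$.

We use the holding tilt for $n$ steps, which we divide into cycles. The first cycle starts at $t_0$. When a cycle starts at $t_1$, we draw $w(t_1-1)$ uniformly from the shell $e^{\eps n}\le\|w\|\le2e^{\eps n}$. This draw has density $O(e^{-d\eps n})$, so it adds at most $\beta\eps n+o(n)$ to the log-likelihood ratio. Counting $U$ from $t_1$, the cycle ends at the first multiple $j$ of $\ell$ with
\begin{equation}\label{eq:cycle}
U_j-jH\ge d\eps n-\sqrt n ,
\end{equation}
and the next cycle starts at $t_1+j$. This law is well defined, because $w(t_1+j-1)$ affects no output before time $t_1+j$ and can be drawn after those outputs. The increments of $U$ are bounded, so the number $J$ of cycles is bounded independently of $n$.

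To bound the probability of a return during a cycle, condition on the history before its shell draw and on all the ordinary disturbances, sampled in advance. Imagine that the cycle continues indefinitely. If $j$ precedes its actual end, then $U_{j'}\le jH+d\eps n-\sqrt n+O(1)$, where $j'=\ell\lceil j/\ell\rceil$. By \eqref{eq:hit} with $\kappa=d$, a return at step $j$ of the cycle has probability $O(e^{-\sqrt n})$. A union bound over steps and cycles shows that $s(t_0+n-1)\ge n$ with tilted probability tending to one.

Since $\ell R+\Delta\le\ell H$, inequality \eqref{eq:hold} bounds the drifts of both $Z_j$ and $Z_j+\bar\rho(U_j-jH)$ by $\ell F$ per sub-block. We use the second bound and \eqref{eq:cycle} on the first $J-1$ cycles, and the first bound on the last cycle. As $\bar\rho d=\beta$, with probability tending to one,
\[
Z_n\le nF-(J-1)\beta\eps n+o(n).
\]
After adding the $J$ shell draws, the total log-likelihood ratio is at most $nF+\beta\eps n+o(n)$. Hence, uniformly in $t_0$,
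\[
\Pr\big(s(t_0+n-1)\ge n\big)\ge e^{-n(E^*+\bar\rho\eps+\beta\eps)-o(n)} .
\]
Averaging over $t_0$ and letting $\eps\downarrow0$ proves (b).

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:scalar}}\label{app:thm}
\subsection{Achievability}
Let $N=N_2+N_1+2K+2b_1+1$. By \eqref{eq:e3}, we can fix $N_2>N_1$ so large that
\begin{equation}\label{eq:N2}
(\theta-\eps\rho_2)N_2-c_1-3E\ge\eta N+1 .
\end{equation}
Let $c_2$ be a sufficiently large constant, depending only on $(A,B)$ and the chosen norms. Given $M$, let $\ell$ be the largest multiple of $d$ with $c_2e^{\ell N}\le M$.

\emph{Energy.} By \eqref{eq:qa}, the true hypothesis is in the economy mode with probability $1-o(1)$ as $M\to\infty$, uniformly in time. By Lemma~\ref{lem:list}, its codeword is then within $o(1)$ of $P_0^{\otimes\ell}$ in total variation. The mean energy of $P_0$ is less than $\Gamma$, so the policy is admissible for large $M$.

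\emph{A small backlog forces a return.} Suppose that $X_{k+1}\le N_2$. Let $k'<k$ be the last earlier block in which the true hypothesis was confirmed, and let $q$ be its backlog vector at the start of that block. If $k'=-1$, take $q=0$ and start the sum below at $i=0$. At most two true confirmations occur in blocks $k',\dots,k$, so
\[
q_g+\sum_{i=k'}^{k}(b_g+\xi_i)\le N_2+2K\quad\text{for all }g .
\]
Taking $g=1$ gives $k-k'\le N_3$, so the center of that hypothesis is on the list in block $k$. By \eqref{eq:grow}, its error is at most $e^{\ell(N_2+2K)}\le e^{\ell N}$ up to and including time $(k+1)\ell$. Any slot that tests it ends with $\|x\|\le M$. By Lemma~\ref{lem:list}(a), the list has at most $L'=LN_3$ entries. So among any $L'$ consecutive slots of block $k$, at least one ends with $\|x\|\le M$.

\emph{The tail bound.} Let $n_0=2dL'$, which does not depend on $M$, and take $M$ so large that $\ell\ge dL'$. Fix $t\ge n\ge n_0$; for $t<n$, the event $s(t)\ge n$ is empty. The window $\{t-n+1,\dots,t\}$ contains the ends of at least $2L'$ consecutive slots. Consider the blocks that have at least $L'$ slot ends in this window. They are consecutive, and there are at least $\max\{1,n/\ell-2\}$ of them. If $s(t)\ge n$, each such block $k$ has $X_{k+1}>N_2$. By \eqref{eq:qb} with $m\ge n/\ell-3$, and by \eqref{eq:N2},
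\[
\Pr(s(t)\ge n)\le e^{-\ell(\eta N+1)}e^{-En}\le M^{-\eta}e^{-En}.
\]
The last step holds for large $M$ because $M<c_2e^{(\ell+d)N}$.

\emph{The bound for $n=1$.} Let $t$ lie in block $k$. Consider the event that, for all nonnegative $i$ from $k-N_3-1$ to $k+1$, we have $\Phi_i\le N_1$, $\xi_i\le1/(N_3+2)$, and no hypothesis other than the true one is confirmed in block $i$. By \eqref{eq:qa}, \eqref{eq:mom} and Lemma~\ref{lem:list}(b), its complement has probability exponentially small in $\ell$. This is at most $M^{-\zeta}$ for some $\zeta>0$ and all large $M$.

On this event, the lists of block $k$ and of block $k-1$ (if $k\ge1$) are nonempty and contain only centers of true hypotheses. By \eqref{eq:grow}, each has error at most $e^{\ell(N_1+(N_3+1)b_1+1)}\le e^{\ell N}$. Hence $|x|\le e^{\ell N}$ at the start of the slot containing $t$, and the tested center has norm at most $2e^{\ell N}$ there. The path of this center through the slot is linear in its starting value. So $\|x(t)\|\le c_2e^{\ell N}\le M$. This proves (i).

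\subsection{Converse}
We first show that if $H\ne C_\infty$, then
\begin{equation}\label{eq:strict}
C_{\bar\rho}<H\quad\text{for every }\bar\rho>\varrho(H).
\end{equation}
Otherwise $C_\rho=H$ on $(\varrho(H),\bar\rho]$. Let $P$ maximize $I_{\bar\rho}$. By monotonicity, $I_\rho(P)=H$ on this interval. Since $I_\rho(P)$ is analytic in $\rho$, it equals $H$ for all $\rho>0$. Then $H\le C_\infty\le C_{\bar\rho}=H$, a contradiction.

Let $(\eta,E)$ be achievable. Take $n=n_0$ and let $M\to\infty$. Lemma~\ref{lem:noise}(a) gives $\eta\le\beta$, and Lemma~\ref{lem:channel} gives $\eta\le\kappa\bar\rho$ whenever $C_{\bar\rho}<H_\kappa$. Now fix $\kappa$ and $\bar\rho>\varrho(H_\kappa)$. If $H_\kappa=H$, then \eqref{eq:strict} gives $\eta\le\kappa\bar\rho$. If $H_\kappa<H$, then $C_{\bar\rho}\le H_\kappa<H_{\kappa'}$ for all $\kappa'\in(\kappa,d]$, and letting $\kappa'\downarrow\kappa$ gives the same bound. Thus $\eta\le\eta^*$.

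Next fix a large $M$ and let $n\to\infty$. If $\beta<\infty$, Lemma~\ref{lem:noise}(b) gives $E\le E^*$. If $\beta=\infty$ and $H>C_\infty$, Lemma~\ref{lem:channel} with $\kappa=d$ gives $E\le\Esp(H)=E^*$. If $\beta=\infty$ and $H<C_\infty$, then $E^*=\infty$. This proves (ii).

Under the assumptions of Corollary~\ref{cor:scalar}, $\eta^*=\varrho(H)$ and $E^*=\Esp(H)$ are finite and positive. Part (i) gives the lower bound on $-\ln p_M^*(n)$. Lemma~\ref{lem:channel} with $\kappa=1$ and $\bar\rho\downarrow\varrho(H)$, which \eqref{eq:strict} permits, gives the upper bound.

\section{Proof of Proposition~\ref{prop:cap}}\label{app:cap}
Use the conditioning of Appendix~\ref{app:conv} with $t_0=1$, so that $v=w(0)$. For $t>n$, the event $\{s(t)<n\}$ is the union of $\cG_{t-n},\dots,\cG_{t-1}$. If the outputs were conditionally independent of $v$, this event would have probability $O(e^{-tH})$ by \eqref{eq:vol}. Let $\mathcal{I}_t$ be the conditional mutual information between $v$ and $y(1),\dots,y(t-1)$. Data processing for relative entropy gives
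\[
\mathcal{I}_t\ge\Pr(s(t)<n)\,\big(tH-O(1)\big)-\ln2 .
\]
The channel is memoryless, so $\mathcal{I}_t\le\sum_{i<t}I(\delta(i);y(i))$. By admissibility and the concavity and continuity of $C(\cdot)$, this sum is at most $t(C(\Gamma)+o(1))$. Hence $\limsup_t\Pr(s(t)<n)\le C(\Gamma)/H$, which proves the proposition.

\end{document}
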